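# The Price of Depth in Block-Fading Gaussian Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ sources that reach a $K$-antenna destination over $D$ hops, through layers of $K$ single-antenna relays. The channels are i.i.d. Rayleigh, constant over blocks of $T$ symbols, and unknown to the sources and relays. The SNR is $P\ge3$. When the destination knows all channels, Kolte and Özgür showed that compress-and-forward comes within $K\log D+K$ of the cutset bound. This guarantee vanishes once $D$ is of order $P$.

We determine the sum-capacity of this network for all $D$ and $T$ to within $c\sqrt{\log P}$, where $c$ depends only on $K$. For $T\ge 2K-1$ it equals $K\log P-\frac{K^2}{T}\log\min\{D,P\}$ up to this error. If the destination does not know the channels either, the sum-capacity at every depth is within the same error of the capacity of a single noncoherent $K\times K$ MIMO hop. Finally, if $T\ge(\log P)^2$, the gap to the cutset bound is at most $K\log\log P+c$ at every depth, with no channel knowledge at any node.

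## I. Introduction

Consider a message that must cross a long sequence of noisy hops. If every relay can decode it, the number of hops does not matter. Suppose instead that each stage consists of $K$ separate single-antenna relays, and that the message is to travel at about $K$ times the rate of one link. Then no relay hears enough to decode. The relays must pass on noisy signals, and the question is how much rate is lost over $D$ hops.

The compress-and-forward strategies of [3], [4] lose at most a multiple of $KD$. Kolte and Özgür [1] (see also [2]) reduced this to $K\log D+K$ for Rayleigh fading known only at the destination, by making the quantizers coarser as $D$ grows. They note that the same bound holds under block fading. However, the bound does not improve with the coherence time $T$, and it gives nothing once $D$ is of the order of the SNR $P$. It also requires that the destination be given all $K^2D$ channel coefficients of every block. Amplify-and-forward avoids this requirement, but its loss is linear in $D$ [6], [7], which confines it to depths of order $\log P$. For deeper networks, the best earlier strategy we know of decodes along a single path, with pre-log $1-1/T$.

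This paper finds the first-order behavior of the capacity at all depths. In the setting of [1] with coherence time $T$, we show that the sum-capacity is within $O(\sqrt{\log P})$ of

$$
F(P,D)=\max_{M\in\{0,\dots,\min\{K,T\}\}}\ \frac MT\Big[(T-M)\log P+K\log^+\frac PD\Big], \tag{1}
$$

where the implied constant depends only on $K$. For $T=1$ this is the rate of [1], up to a constant. For $T\ge2K-1$ it is $K\log P-\frac{K^2}{T}\log\min\{D,P\}$. Thus noise accumulates in only $K^2$ of the $KT$ dimensions of a block, namely those along which the unknown fading moves the signal. The rate carried by the other dimensions needs no channel knowledge even at the destination. As a result, an arbitrarily deep network of separate antennas attains the Zheng–Tse pre-log [5] of one noncoherent MIMO hop. When $T\ge(\log P)^2$ we also show that the logarithmic loss of [1] can be capped at $K\log\log P+O(1)$.

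The strategy rests on *staggered regeneration*. Gathering the signals of a whole layer at one relay, so that it can decode, costs a factor of order $K$ in time. We split the traffic into $L$ parts and gather each part once every $L$ layers, at different layers for different parts. Each hop then pays only a fraction $O(K/L)$ of its time. The converse shows that some layer must hide almost all of its noise from the destination. Since that layer cannot distinguish noise from a small change of the channel, it must also discard the fine detail of the signal in the corresponding directions.

Several ingredients have precedents. Amplify-and-forward with intermediate decoding, at layers whose antennas cooperate, appears in [8]. Our signals have the product form introduced by Li and Nosratinia for broadcast channels [9] and used for relaying in [10]. The invariance of a row space under unknown linear maps underlies [5] and [11]. Combining decoding with compression goes back to [12], and was studied for two hops with state known at the destination in [13]. The converse shares with [14] the idea of charging a relay for the noise it forwards. Its exchangeability step is modeled on the entropy concavity argument for random walks in [15].

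A gap independent of both depth and SNR was obtained by Niesen, Nazer and Whiting [16], when every node knows the current channels. Here no source or relay is given any channel knowledge, and our converse shows that for fixed $T$ no such gap to the coherent cutset bound exists. Our error terms grow slowly with the SNR. In particular, when $\log D$ is small compared with $\sqrt{\log P}$, the bound of [1] can be sharper than our approximation by (1).

## II. Model and Preliminaries

### A. Model

The layers are $\mathcal V_0,\dots,\mathcal V_D$. Layer $\mathcal V_0$ holds $K$ single-antenna sources with independent messages. Each of $\mathcal V_1,\dots,\mathcal V_{D-1}$ holds $K$ single-antenna relays, and $\mathcal V_D$ is a destination with $K$ antennas. Time is divided into blocks of $T$ symbols. In block $\tau$, hop $j$ is

$$
Y_j[\tau]=H_j[\tau]X_{j-1}[\tau]+Z_j[\tau],\qquad 1\le j\le D.
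$$

Here $X_{j-1}[\tau]$ and $Y_j[\tau]$ are $K\times T$ matrices with one row per antenna. All entries of all the matrices $H_j[\tau]$ and $Z_j[\tau]$ are independent $\mathcal{CN}(0,1)$.

Each transmitter has expected average power at most $P$. A relay is full duplex, and its signal is a strictly causal function of its own observations. There is no feedback and there are no links within a layer. Sources and relays know only the channel statistics.

We write $C_{\rm sum}$ for the sum-capacity when the destination is given all channel matrices, as in [1]. We write $C^0_{\rm sum}$ for the sum-capacity when no node is given any of them. Both are at most the coherent MIMO capacity $C(K,K)$, which is the cutset bound of [1].

### B. Preliminaries

Logarithms are natural and $P\ge3$. The letter $c$ denotes a positive constant that **depends only on $K$** and may change from line to line. We write $h$ for differential entropy, $\mathsf H$ for discrete entropy, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\sigma(\cdot)$ for the smallest singular value. Note that

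$$
K\log P-c\le C(K,K)\le \bar C:=K\log(1+KP).
$$

We use three known results.

*Compress-and-forward* [17, Sec. 16.7]. Consider a memoryless channel with input $A$, in which a relay observes $Y$ and the destination observes a variable $G$ independent of $A$. The relay has a noiseless link of rate $r'$ to the destination. For any test channel $Y\to U$, a random i.i.d. codebook of rate $r$ can be decoded reliably if

$$
r<\min\{I(A;U|G),\ r'-I(Y;U|A,G)\}. \tag{2}
$$

*Noisy network coding* [4, Theorem 1]. In a memoryless network with destination $d$, fix independent inputs $X_v$ and test channels $Y_v\to\hat Y_v$. Rates $R_v$ are achievable if every nonempty set $\Omega$ of nodes with $d\notin\Omega$ satisfies

$$
\sum_{v\in\Omega}R_v<I(X_\Omega;\hat Y_{\Omega^c},Y_d|X_{\Omega^c})-I(Y_\Omega;\hat Y_\Omega|X,\hat Y_{\Omega^c},Y_d). \tag{3}
$$

*Gaussian matrices* [18]. For a $K\times K$ matrix $H$ with i.i.d. $\mathcal{CN}(0,1)$ entries, $\sigma(H)^2$ is exponential with mean $1/K$. Next, let $m=\min\{K,T\}$ and $m'=\max\{K,T\}$. The map from $Y\in\mathbb C^{K\times T}$ to its squared singular values $\mu_1\ge\dots\ge\mu_m$ sends Lebesgue measure to the measure with density

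$$
\kappa\prod_i\mu_i^{m'-m}\prod_{i<j}(\mu_i-\mu_j)^2,\qquad 
\kappa=\frac{\pi^{KT}}{\prod_{i=1}^m(m'-i)!\,(m-i)!}. \tag{4}
$$

## III. Line Network

We begin with an informal account of the case $K=1$, $T\ge2$. The estimates behind it are proved in Section IV.

Let a node send the block $a\,(1,b_1,\dots,b_{T-1})$, where $a$ has power of order $P$ and $|b_t|\le1$. Both $a$ and the $b_t$ carry data. The next relay receives this block multiplied by an unknown gain $g$, plus noise. The gain cancels in the ratios of the samples. So the relay can decode the stream carried by the $b_t$, at about $(T-1)\log P$ nats per block, and this stream accumulates no noise.

The first sample is close to $ga$, and only the destination can separate the two factors. The relay therefore compresses this one sample as in [1], at $D$ times the noise level. This conveys about $\log(P/D)$ nats about $a$ and adds $O(1/D)$ nats of noise to the load of the later hops. The total rate per symbol is about

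$$
\frac1T\Big[(T-1)\log P+\log^+\frac PD\Big]=F(P,D).
$$

To see why the remaining loss is unavoidable, note that everything the destination learns about the relays' noises must pass through the last hop. Hence some relay reveals only $O(\log P/D)$ nats per symbol about its noise. To that relay, a small change in $g$ looks like noise in the direction of the transmitted block. Its output must therefore be insensitive to perturbations in that direction with power up to about $D/\log P$.

For $K\ge2$ there is a new obstacle. The analogue of the ratios is the row space of the transmitted matrix, and each relay sees only one vector in that space.

## IV. Layered Network with Multiple Relays

Our main result is the following.

**Theorem 1.** *For all $K,T,D\ge1$ and $P\ge3$,*

$$
F(P,D)-c\sqrt{\log P}\ \le\ C_{\rm sum}\ \le\ F(P,D)+c\Big(1+\frac{\log\log P}{T}\Big).
$$

*The upper bound holds even if the nodes within each layer cooperate fully.*

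In particular, fix $K$, $T$ and $\beta\ge0$, and let $D=\lceil P^\beta\rceil$. Then

$$
\lim_{P\to\infty}\frac{C_{\rm sum}}{\log P}=\max_{0\le M\le m}\frac MT\big[T-M+K(1-\beta)^+\big].
$$

The integer $M$ is the rank of the transmitted blocks in our strategy. The choice $M=K$ is optimal if $T\ge2K-1$. For shorter blocks the best rank falls with depth. For example, when $K=T=4$ it drops from 4 to 3 at $\beta=1/4$, and to 2 at $\beta=3/4$.

The next two theorems concern the network with no channel knowledge at any node.

**Theorem 2.** *Let $M^*=\min\{K,\lfloor T/2\rfloor\}$, so that $F(P,\infty)=M^*(1-M^*/T)\log P$. For all $K,T,D\ge1$ and $P\ge3$,*

$$
F(P,\infty)-c\sqrt{\log P}\ \le\ C^0_{\rm sum}\ \le\ F(P,\infty)+c\Big(1+\frac{\log\log P}{T}\Big).
$$

*The upper bound again allows full cooperation within layers.*

**Theorem 3.** *If $P\ge3$ and $T\ge(\log P)^2$, then for all $K,D\ge1$,*

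$$
C^0_{\rm sum}\ge C(K,K)-K\log\min\{D,\log P\}-c .
$$

Section IV-A proves the upper bounds. Section IV-B develops the two components of the strategy, and Sections IV-C and IV-D assemble them.

### A. Upper bound

Consider one block $Y=HX+Z$, where $X$ is independent of $(H,Z)$ and has squared singular values $\lambda_1\ge\dots\ge\lambda_m$. For $q\in[0,\infty]$ define

$$
\Phi_q(X)=h(Y)-KT\log(\pi e)-K\sum_{i=1}^m\mathbb E\log\big(1+\min\{\lambda_i,q\}\big).
$$

The first lemma bounds what a function of $Y$ reveals about the signal in terms of what it reveals about the noise.

**Lemma 1.** *Let $X$ be an $n$-block input of finite expected energy to one hop, independent of that hop's channels and noise. Let $S[\tau]=H[\tau]X[\tau]$ and $Y=S+Z$. Let $V$ be generated from $Y$ and independent randomness. For every integer $q\ge0$,*

$$
I(S;V)\le\sum_{\tau=1}^n\Phi_q(X[\tau])+q\,I(Y;V|S).
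$$

*Proof.* For $q=0$ this follows from $I(S;V)\le h(Y)-h(Z)$. Let $q\ge1$.

Given $X$, the rows of the blocks $S[\tau]$ are independent centered Gaussian vectors. Those of block $\tau$ have a common covariance $\Sigma_\tau$, whose nonzero eigenvalues are the nonzero squared singular values of $X[\tau]$. Obtain $Q_\tau$ from $\Sigma_\tau$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,q\}$. Then $Q_\tau\preceq\Sigma_\tau$ and $Q_\tau/q\preceq I$.

Given $X$, draw independent circularly symmetric Gaussian arrays with independent rows, having the following row covariances in block $\tau$:

$$
S':\ \Sigma_\tau-Q_\tau,\qquad N_0,\dots,N_q:\ Q_\tau/q,\qquad Z':\ I-Q_\tau/q .
$$

Setting $S=S'+N_1+\dots+N_q$ and $Z=N_0+Z'$ reproduces the joint law of $(X,S,Y)$. Generate $V$ from $Y$ as before, and write $\Gamma=(X,S')$. Then

$$
I(S;V)\le I(\Gamma;V)+\sum_{l=1}^qI(N_l;V|\Gamma,N_1,\dots,N_{l-1}). \tag{5}
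$$

Given $\Gamma$, the rows of $Y$ are independent Gaussian vectors with covariances $I+Q_\tau$. Hence

$$
I(\Gamma;V)\le h(Y)-h(Y|\Gamma)\le\sum_\tau\Phi_q(X[\tau]).
$$

The arrays $N_0,\dots,N_q$ are i.i.d. given $\Gamma$, and they enter $Y$ only through their sum. By independence, the $l$th term of the sum in (5) can only increase if we condition on all $N_i$ with $i\ne l$, including $N_0$. By symmetry, the resulting quantity equals

$$
I(N_0;V|\Gamma,N_1,\dots,N_q)\le I(Y;V|\Gamma,N_1,\dots,N_q)=I(Y;V|S).
$$

The last equality holds because the conditional law of $(Y,V)$ depends on the conditioning variables only through $S$. ∎

We next bound $\Phi_q$ by comparison with a reference density, in the spirit of the duality bounds of [19].

**Lemma 2.** *If $\sum_{\tau=1}^n\mathbb E\|X[\tau]\|^2\le nKTP$, then for all $q\in[0,\infty]$,*

$$
\frac1n\sum_\tau\Phi_q(X[\tau])\le T\,F(P,1+q)+cT+K\log\log P .
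$$

*Proof.* Since $\Phi_q$ is concave in the law of $X$, it suffices to treat one block with $\mathbb E\|X\|^2\le KTP$. Put

$$
p=\log P,\qquad u_i=\log(1+\lambda_i/T),\qquad w_i=K+T-2i+1 .
$$

The weights $w_1,\dots,w_m$ are decreasing and at least 1. They satisfy $\sum_{i\le M}w_i=M(K+T-M)$, and in particular their total is $KT$.

Let $\mu_i$ be the squared singular values of $Y$, and let

$$
f(Y)=\prod_i(1+\mu_i/T)^{-w_i-1/p}.
$$

Since $(\mu_i-\mu_j)^2\le\mu_i^2$ for $i<j$, the density (4) is at most $\kappa\prod_i\mu_i^{w_i-1}$. Also,

$$
\int_0^\infty\mu^{w_i-1}(1+\mu/T)^{-w_i-1/p}\,d\mu\le T^{w_i-1}\int_0^\infty(1+\mu/T)^{-1-1/p}\,d\mu=p\,T^{w_i}.
$$

Thus $\int f\le\kappa T^{KT}p^K$.

We have $\log(\kappa T^{KT})\le cT$. This is clear for $T\le K$. For $T>K$, the inequality $(T-i)!\ge(T/e)^TT^{-K}$ gives $\kappa T^{KT}\le(\pi e)^{KT}T^{K^2}$. Nonnegativity of relative entropy now yields

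$$
h(Y)\le cT+K\log p+\sum_i(w_i+1/p)\,\mathbb E\log(1+\mu_i/T).
$$

By Weyl's inequality, $\sqrt{\mu_i}\le\|H\|\sqrt{\lambda_i}+\|Z\|$, so $\mathbb E[\mu_i|X]\le2K^2\lambda_i+2KT$. Jensen's inequality gives $\mathbb E\log(1+\mu_i/T)\le\mathbb Eu_i+c$ and $\mathbb Eu_i\le\log(1+KP)\le cp$. Therefore

$$
h(Y)\le\sum_iw_i\,\mathbb Eu_i+cT+K\log p .
$$

Let $\theta=\log\min\{P,1+q\}$. Since $\log(1+\min\{\lambda_i,q\})\ge\min\{u_i,\theta\}$,

$$
\Phi_q(X)\le\sum_i\mathbb E\big[w_iu_i-K\min\{u_i,\theta\}\big]+cT+K\log p .
$$

The function $u\mapsto w_iu-K\min\{u,\theta\}$ is convex, vanishes at 0, and has slope at most $w_i$. For $u\ge0$ it is therefore at most

$$
(w_ip-K\theta)^++w_i(u-p)^+ .
$$

The first terms sum over $i$ to

$$
\max_M\big[M(K+T-M)p-KM\theta\big]=T\,F(P,1+q).
$$

The second terms contribute at most $cT$, because $\mathbb E(u_i-p)^+\le\log(1+\mathbb Ee^{u_i}/P)\le\log(K+2)$. ∎

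*Proof of the upper bounds.* Take a sequence of reliable codes of sum-rate $R$ over $n$ blocks. We allow $X_j$ to be any function of all of $Y_j$, which covers cooperation within layers.

For Theorem 2, Fano's inequality gives

$$
nTR-o(n)\le I(X_0;Y_1)\le\sum_\tau\Phi_\infty(X_0[\tau]),
$$

and Lemma 2 completes the proof.

For Theorem 1, the case $D=1$ follows from $F(P,1)=K\log P$ and $R\le\bar C$. Let $D\ge2$, let $H$ denote all channel matrices, and put

$$
I_j=I(X_{j-1};Y_D|H),\qquad \Delta_j=I(Y_j;Y_D|X_{j-1},H).
$$

Given $H$, the variables $X_0,Y_1,X_1,\dots,Y_D$ form a Markov chain. Hence, for $j<D$,

$$
I_j+\Delta_j=I(X_{j-1},Y_j;Y_D|H)\le I_{j+1}.
$$

Moreover $I_1\ge nTR-o(n)$ and $I_D\le nT\bar C$. So some $j<D$ satisfies

$$
I_j\ge nTR-o(n),\qquad \Delta_j\le\frac{nT\bar C}{D-1}.
$$

For this $j$, let $S=H_jX_{j-1}$ and $V=(Y_D,H_{j+1},\dots,H_D)$. The relays have no channel knowledge and there is no feedback. Therefore $X_{j-1}$ is independent of $(H_j,Z_j)$, and $V$ is generated from $Y_j$ and independent randomness. The later channel matrices are independent of $(X_{j-1},Y_j,H_1,\dots,H_j)$, so

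$$
I_j=I(X_{j-1};V|H_1,\dots,H_j)\le I(S;V),\qquad \Delta_j=I(Y_j;V|S).
$$

Apply Lemmas 1 and 2 with $q=\lfloor(D-1)/\bar C\rfloor$. Since $q\Delta_j\le nT$, we get

$$
R\le F(P,1+q)+c+\frac KT\log\log P .
$$

Finally, $1+q\ge\max\{1,(D-1)/\bar C\}\ge D/(1+\bar C)$. Hence $F(P,1+q)\le F(P,D)+\frac{K^2}T\log(1+\bar C)$, and $\log(1+\bar C)\le c+\log\log P$. ∎

### B. Achievability

For $T=1$, the lower bound of Theorem 1 follows from $C_{\rm sum}\ge C(K,K)-K\log D-K$, which is [1, Theorem 1]. That of Theorem 2 is trivial, and Theorem 3 does not apply. All three lower bounds are also trivial for bounded $P$, by enlarging $c$. From now on, $T\ge2$ and $P$ exceeds a large constant depending on $K$.

A *segment* is a run of $\ell\ge1$ consecutive hops. We call the $K$ transmitters of its first hop its input nodes, and the $K$ receivers of its last hop its output nodes. We first analyze a segment that uses amplify-and-forward.

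Each interior relay multiplies its received block by $(2K)^{-1/2}$ and forwards it. If the previous layer obeys the power constraint, the received power is at most $KP+1\le2KP$, so the relay obeys it too.

Each output node applies a scalar quantizer $y\mapsto[y]$, which rounds the real and imaginary parts to the nearest integers in $[-P,P]$. This quantizer takes at most $P^3$ values, and

$$
|y-[y]|^2\le2+|y|^4/P^2. \tag{6}
$$

For an input block $X$, the quantized output is

$$
\bar Y=GX+N,\qquad G=(2K)^{-(\ell-1)/2}H_\ell\cdots H_1,
$$

where $N$ collects the noises and the quantization error. If each column of $X$ has fourth moment at most $cP^2$, then

$$
\mathbb E|N_{kt}|^2\le c,\qquad \mathbb E\|G\|^2\le K^2,\qquad \mathbb E\log^+\frac1{\sigma(G)^2}\le c\ell. \tag{7}
$$

Indeed, for a fixed vector $y$ we have $\mathbb E\|Hy\|^2=K\|y\|^2$ and $\mathbb E\|Hy\|^4=K(K+1)\|y\|^4$. So multiplication by $(2K)^{-1/2}H$ at least halves second and fourth moments. This bounds $\mathbb E\|G\|^2$ and the second moment of the forwarded noise. By Minkowski's inequality it also bounds the fourth moment of each output by $cP^2$, and (6) then bounds the quantization error. The last part of (7) follows from $\sigma(H'H)\ge\sigma(H')\sigma(H)$ and the law of $\sigma(H)^2$. We will not need $N$ to be independent of $X$ or $G$.

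Fix $1\le M\le m$ and let $\rho=P/(2K)$. Our main input is

$$
X=A\,[\,I_M\ \ B\,]. \tag{8}
$$

The $M\times(T-M)$ matrix $B$ has i.i.d. entries uniform on the unit disk. The $K\times M$ matrix $A$ is independent of $B$. It is either *Gaussian*, with i.i.d. $\mathcal{CN}(0,\rho)$ entries, or *fixed*, equal to the first $M$ columns of $\sqrt\rho\,I_K$. In both cases each entry of $X$ has power at most $P/2$, and (7) applies. Let $\bar Y_{\rm p}=GA+N_{\rm p}$ denote the first $M$ columns of $\bar Y$.

**Lemma 3.** *In an amplify-and-forward segment of length $\ell$:*

*(a) For the input (8), with either choice of $A$,*
$$I(B;\bar Y)\ge M(T-M)\log P-c\ell T.$$

*(b) Let $A$ be Gaussian and $U=\bar Y_{\rm p}+\hat Z$, where $\hat Z$ is independent with i.i.d. $\mathcal{CN}(0,D)$ entries. Then*
$$I(A;U|G)\ge KM\log(P/D)-c\ell,\qquad I(\bar Y_{\rm p};U|A,G)\le c/D.$$

*(c) If instead $X$ has i.i.d. $\mathcal{CN}(0,P')$ entries with $1\le P'\le P/2$, then*
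$$I(X;\bar Y|G)\ge KT\log P'-c\ell T,\qquad \mathsf H(\bar Y)\le KT(\log P'+c).$$

*Proof.* (a) Let $b_t$ be a column of $B$, and let $\bar y_t=GAb_t+n_t$ be the corresponding column of $\bar Y$. Put $\nu_t=\|n_t\|+\sqrt K\|N_{\rm p}\|$, so that $\mathbb E\nu_t^2\le c$. For every $b$ with entries in the closed unit disk,

$$
\|(\bar y_t-\bar Y_{\rm p}b)-GA(b_t-b)\|=\|n_t-N_{\rm p}b\|\le\nu_t .
$$

Let $\hat b_t$ minimize $\|\bar y_t-\bar Y_{\rm p}b\|$ over such $b$. It is a function of $\bar Y$. Taking $b=b_t$ shows that the minimum is at most $\nu_t$. Taking $b=\hat b_t$ then gives

$$
\sigma(GA)\,\|b_t-\hat b_t\|\le2\nu_t .
$$

Let $J=\lceil\log^+(\rho/\sigma(GA)^2)\rceil$. We have $\sigma(GA)\ge\sigma(G)\sigma(A)$, and deleting columns of a square matrix cannot decrease its smallest singular value. So (7) and the law of $\sigma(H)^2$ give $\mathbb EJ\le c\ell$. Since $J$ is a nonnegative integer, $\mathsf H(J)\le1+\mathbb EJ\le c\ell$.

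The vector $\xi_t=\sqrt{\rho e^{-J}}\,(b_t-\hat b_t)$ satisfies $\|\xi_t\|\le2\nu_t$, so $h(\xi_t|\bar Y,J)\le c$. Rescaling,

$$
h(b_t|\bar Y,J)\le c-M\log\rho+M\,\mathbb EJ\le-M\log P+c\ell .
$$

The $T-M$ columns $b_t$ are independent and each has entropy $M\log\pi$. The claim follows from

$$
I(B;\bar Y)\ge\sum_t\big[h(b_t)-h(b_t|\bar Y,J)\big]-\mathsf H(J).
$$

(b) The entries of $U-GA$ have second moment at most $D+c$. Hence

$$
I(\bar Y_{\rm p};U|A,G)=h(U|A,G)-h(\hat Z)\le KM\log(1+c/D)\le c/D .
$$

Since $G$ is almost surely invertible,

$$
h(A|U,G)\le h\big(G^{-1}(U-GA)\,\big|\,G\big)\le KM\log\big(\pi e(D+c)\big)-M\,\mathbb E\log|\det G|^2 .
$$

By (7), $\mathbb E\log|\det G|^2\ge-c\ell$. Subtracting from $h(A)=KM\log(\pi e\rho)$ gives the claim.

(c) The first bound is the computation just made, with $(X,\bar Y)$ in place of $(A,U)$ and $T$ columns in place of $M$. For the second, each entry of $\bar Y$ is a Gaussian integer with second moment at most $cP'$, by (7). Such a variable has entropy at most $\log P'+c$. ∎

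Part (a) with $K=M=\ell=1$ shows that a node transmitting alone can reach a node of the next layer at rate $(1-1/T)\log P-c>\frac13\log P$, without channel knowledge. All nodes of the next layer see channels with the same law, so all of them can decode the same code. We call this a *digital link*.

We now use digital links to join segments. A *chain* is an idealized network made of segments $1,\dots,s^*$, each used for $n$ blocks and followed by an extra node, its *hub*. The input nodes of segment 1 are the sources. The last hub is the destination, with the same channel knowledge as in the real network. The following noiseless transfers are allowed:

- Each output node sends up to $3nT\log P$ nats to its hub.
- Each hub but the last sends a common index of up to $nKT\log P$ nats to the input nodes of the next segment.
- The receiving nodes of a segment send side messages to its hub, of total length at most $\eta nT\log P$ nats.

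The parameter $\eta$ will be zero except in the proof of Theorem 3.

**Lemma 4 (staggered regeneration).** *Let $L\ge3$ be an integer and $0\le R\le K\log P$. Suppose that sum-rate $R$ is achievable in every chain with at most $D$ segments, each of length at most $\min\{2L,D\}$. Then the network achieves the sum-rate*

$$
R-\Big(\frac{12K}L+3\eta\Big)K\log P .
$$

*Proof.* Divide the traffic into $L$ parts, called lanes, numbered $0,\dots,L-1$. Lane $i$ has a hub at the first relay of each layer $j$ with

$$
j\equiv i\pmod L,\qquad 2\le j\le D-2 .
$$

For such a $j$, the lane uses hops $j$ and $j+1$ digitally. On hop $j$, the $K$ nodes of $\mathcal V_{j-1}$ take turns sending to the hub, which needs at most $9Kn$ blocks. On hop $j+1$, the hub sends its index to all of $\mathcal V_{j+1}$, which needs at most $3Kn$ blocks.

The remaining hops of the lane form its segments. The first and last segments have length between 1 and $L$, and the others have length $L-2$. A lane with no such $j$ is a single segment, of length $D\le L+2$. The destination acts as both the output nodes and the hub of the last segment. Side messages travel over digital links through the first node of each layer, and take at most $3\eta n$ blocks per lane on any hop. Thus each lane realizes a chain of the stated kind, apart from link errors whose probability vanishes as $n\to\infty$.

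Each layer contains a hub of at most one lane. So on any hop, at most one lane is collecting and at most one is distributing. By time division, all lanes fit into a frame of

$$
n(L+12K+3\eta L)
$$

blocks, up to rounding. Each layer buffers a whole frame and transmits during the next one. This makes the relays strictly causal, and it lets a lane occupy different blocks on different hops. The delay of $D-1$ frames costs nothing if we let $n\to\infty$ and then let the number of frames grow.

Each frame delivers $LnTR$ nats. The sum-rate is therefore

$$
\frac{RL}{L+12K+3\eta L}\ge R\Big(1-\frac{12K}L-3\eta\Big).\qquad∎
$$

### C. Proof of Theorems 1 and 2

It remains to prove the lower bounds. Let $L=\lceil\sqrt{\log P}\,\rceil+2$ and $\eta=0$. The loss in Lemma 4 is then at most $c\sqrt{\log P}$. So it suffices to achieve $F(P,\infty)-cL$ for Theorem 2, and $F(P,D)-cL$ for Theorem 1, in every chain of Lemma 4.

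All segments use amplify-and-forward, and the output nodes deliver $\bar Y$ to the hub. Every segment has its own random i.i.d. codebooks, independent of everything upstream. Averaged over these codebooks, its input blocks are i.i.d., whichever indices are sent. An input node whose codeword violates the power constraint stays silent, an event of vanishing probability. The number of segments does not depend on $n$. It is therefore enough to show that each decoding step has vanishing average error, and then to fix good codebooks.

*Theorem 2.* Use (8) with $M=M^*$ and $A$ fixed. Input node $k\le M$ then controls row $k$ of $B$, and these rows are independent. Each segment is thus a memoryless multiple-access channel to its hub, on which any sum-rate below $I(B;\bar Y)$ per block is achievable. Every hub decodes and passes the messages on. By Lemma 3(a), this achieves $F(P,\infty)-cL$ per symbol.

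*Theorem 1.* Let $M\ge1$ attain the maximum in (1). We first show that, if $s^*\ge2$, hub 1 can send to the destination

$$
r=T\,F(P,D)-cLT \tag{9}
$$

nats per block. We may assume $r>0$. Segments $2,\dots,s^*$ use (8) with $A$ Gaussian, and with separate codebooks for $A$ and $B$. Every input node receives both indices from the preceding hub, so it can compute its own row of $X$.

The index carried by $B$ is decoded at every hub, with $A$ treated as part of the channel. By Lemma 3(a), it can have rate $M(T-M)\log P-cLT$.

The index carried by $A$ is handled by compress-and-forward, using the test channel of Lemma 3(b). By that lemma there are $\alpha=KM\log(P/D)-cL$ and a constant $c_1$ such that, in every segment,

$$
I(A;U|G)>\alpha,\qquad I(\bar Y_{\rm p};U|A,G)<c_1/D .
$$

Give the $A$-codebook of segment $s$ the rate $r_s=\alpha-(s^*-s)c_1/D$. For $2\le s<s^*$, hub $s$ compresses $\bar Y_{\rm p}$ to an index of rate $r_{s+1}$, which selects the $A$-codeword of segment $s+1$.

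The destination knows $G$ for every segment. It decodes the last $A$-index directly, since $r_{s^*}<I(A;U|G)$. Given the index of segment $s+1$, it decodes that of segment $s$ by (2). Working backward, it recovers the index of segment 2, whose rate is $r_2\ge\alpha-c_1$.

If either stream's rate is not positive, we drop that stream and use one-word codebooks for it. In all cases the two rates sum to at least (9). The indices sent by any hub total at most $M(K+T-M)\log P\le KT\log P$ nats per block, as a chain requires.

It remains to treat segment 1, where the sources cannot cooperate to form (8). Let $c_2$ be the constant in the entropy bound of Lemma 3(c). The sources use independent Gaussian codebooks of power $P'$, where

$$
\log P'=\frac r{KT}-c_2-1 .
$$

Since $r\le KT\log P$, we have $P'\le P/2$. If $P'<1$, then $F(P,D)\le cL$ and there is nothing to prove. Otherwise $\mathsf H(\bar Y)<r$, so hub 1 can compress its observations losslessly and send them to the destination. If $s^*=1$, the destination already has them.

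The destination now sees a multiple-access channel with output $(\bar Y,G)$. By Lemma 3(c), the sources can achieve a sum-rate per block arbitrarily close to

$$
I(X;\bar Y|G)\ge KT\log P'-cLT\ge T\,F(P,D)-cLT .\qquad∎
$$

*Remark.* The error $\sqrt{\log P}$ balances two losses. A product of $L$ random matrices is ill conditioned, which costs $O(L)$. Regeneration costs $O(\log P/L)$. When $T$ is large, the hubs can afford to learn the channels. The quantization rule of [1] then reduces the first loss to $K\log L$, as we show next.

### D. Proof of Theorem 3

Let $L=\lceil\log P\rceil+2$, and consider a segment of length $\ell\le\min\{2L,D\}$. Since $P$ is large, $T'=T-K$ is positive.

On each hop, transmitter $k$ sends the pilot $\sqrt P$ alone in symbol $k$ of every block. The receivers apply the quantizer $[\cdot]$ to these samples and send the results to the hub as side messages. This takes at most $3K^2\ell\log P$ nats per block, so $\eta=6K^2L/T$ suffices. Dividing by $\sqrt P$, the hub obtains an estimate $\hat H$ of the channels $H$ of the segment. By (6), its mean square error is at most $c/P$ per entry.

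On the other $T'$ symbols we use noisy network coding, with one block as one channel use. The $K$ input nodes are separate sources, and all wireless inputs $X$ are i.i.d. $\mathcal{CN}(0,P)$. Each of the $K\ell$ receivers uses the test channel $\hat Y=Y+\hat Z$, where $\hat Z$ has i.i.d. $\mathcal{CN}(0,\ell)$ entries. The input of each output node to its noiseless link is uniform on $\lceil P^T\rceil$ values. The hub observes these link symbols and $\hat H$.

Let a nonempty cut $\Omega$ contain $k_i$ nodes of layer $i$ of the segment, for $0\le i\le\ell$. Expanding the mutual informations shows that the right side of (3) is at least

$$
k_\ell T\log P+\big[h(\hat Y_{\Omega^c}|X_{\Omega^c},\hat H)-h(\hat Z_{\Omega^c})\big]-\big[h(\hat Y|X,\hat H)-h(\hat Z)\big]. \tag{10}
$$

On each hop, the entries of $Y-\hat HX=(H-\hat H)X+Z$ have second moment at most $c$. The second bracket is therefore at most $T'K\ell\log(1+c/\ell)\le cT'$.

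In the first bracket, condition further on $H$ and on the channel noise. This bounds it below by

$$
T'\sum_{i=1}^\ell\mathbb E\log\det\Big(I+\frac P\ell\,\tilde H_i\tilde H_i^\dagger\Big),
$$

where $\tilde H_i$ is the $(K-k_i)\times k_{i-1}$ submatrix of hop $i$ that crosses the cut. Keeping a largest square submatrix shows that the $i$th term is at least $\Lambda\min\{k_{i-1},K-k_i\}$, where $\Lambda=\log(P/\ell)-c>0$. Now $\min\{k_{i-1},K-k_i\}\ge(k_{i-1}-k_i)^+$, and

$$
k_\ell+\sum_{i=1}^\ell(k_{i-1}-k_i)^+\ge\max_ik_i\ge\max\{k_0,1\}.
$$

Hence (10) is at least $T'(\Lambda-c)\max\{k_0,1\}$. By (3), each input node can send $T'(\log(P/\ell)-c)$ nats per block to the hub.

Every hub decodes and passes the messages on. Since $T\ge(\log P)^2$, the pilots cost at most $c$ nats per symbol. So every chain of Lemma 4 achieves

$$
R=K\log P-K\log\min\{D,\log P\}-c .
$$

The loss in Lemma 4 is $(12K/L+18K^2L/T)K\log P\le c$. Together with $C(K,K)\le K\log P+c$, this proves the theorem. ∎

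## V. Concluding Remarks

We have determined the sum-capacity of layered Rayleigh block-fading networks without channel knowledge at the relays, up to an error $O(\sqrt{\log P})$ that is uniform in the depth and the coherence time. To this accuracy, separate single-antenna relays do as well as fully cooperating layers. Noise must accumulate in the dimensions along which the unknown fading acts, and it can be removed from the others. Channel knowledge at the destination has no first-order value once the depth reaches $P$.

We have not shown that the error terms in our lower bounds are necessary. In particular, we do not know whether, for fixed $K\ge2$ and $T\ge2K$, infinitely deep networks really lose order $\sqrt{\log P}$ relative to one noncoherent hop. The strategy of Section IV-C also uses the fact that a product of block-constant channels is block-constant. Fading that varies continuously in time would need a different argument.

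## References

[1] R. Kolte and A. Özgür, "Improved capacity approximations for Gaussian relay networks," in *Proc. IEEE Inf. Theory Workshop*, 2013; arXiv:1304.7308.

[2] R. Kolte, A. Özgür, and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[5] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 2, 2002.

[6] S. Borade, L. Zheng, and R. Gallager, "Amplify-and-forward in wireless relay networks: Rate, diversity, and network size," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

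[7] D. Simmons, J. P. Coon, and N. Warsi, "Capacity and power scaling laws for finite antenna MIMO amplify-and-forward relay networks," arXiv:1508.01773.

[8] S. Yang and J.-C. Belfiore, "Diversity of MIMO multihop relay channels," arXiv:0708.0386.

[9] Y. Li and A. Nosratinia, "Product superposition for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[10] F. Zhang and A. Nosratinia, "The impact of coherence diversity on MIMO relays," arXiv:2303.04840.

[11] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[12] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[13] I. Estella Aguerri and D. Gündüz, "Capacity of a class of state-dependent orthogonal relay channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 3, 2016.

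[14] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[15] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, no. 3, 1983.

[16] U. Niesen, B. Nazer, and P. Whiting, "Computation alignment: Capacity approximation without noise accumulation," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] A. Edelman, *Eigenvalues and Condition Numbers of Random Matrices*, Ph.D. thesis, MIT, 1989.

[19] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.
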